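# A Determinant Criterion and Sharp Separation Thresholds for Compressive Off-the-Grid Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for recovering a signed sparse measure by the infinite dimensional Lasso usually require the spikes to be so far apart that they barely interact. We replace this requirement by a lower bound on the principal minors of the kernel matrix. For every kernel, this bound is necessary for any method to attain the optimal noise rate. It is sufficient for the Lasso once the kernel is raised to a fixed power.

We then determine the separation needed to recover $s$ spikes on the $d$-dimensional torus from frequencies of size at most $f_c$. Stable recovery is possible from about $sd$ random samples at a separation of order $\log\min(d,\log s)/f_c$, where earlier compressive guarantees for the Lasso required $\sqrt d\,s^{1/4}/f_c$. Identifying the number of spikes at a constant signal-to-noise ratio requires the order $\log\min(d,s)/f_c$. The Lasso attains both orders, and no other frequency distribution or estimator improves on them.

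## 1. Introduction

### 1.1 Sparse Measures in High Dimension

Let $\mathcal X$ be a compact metric space and $\varphi$ a continuous map from $\mathcal X$ to the unit sphere of a Hilbert space. A real measure $\mu_0$ is observed through

$$y=\Phi\mu_0+\varepsilon,\qquad \Phi\mu=\int\varphi\,d\mu,\qquad \|\varepsilon\|\le\delta .$$

The *kernel* of $\Phi$ is $K(x,x')=\mathrm{Re}\langle\varphi(x),\varphi(x')\rangle$. When $\mu_0$ is close to a sum of $s$ spikes, it is commonly estimated by the BLASSO (De Castro and Gamboa, 2012):

$$\min_\mu\ \tfrac12\|\Phi\mu-y\|^2+\lambda\|\mu\|_{TV}.\tag{$\mathcal P_\lambda$}$$

Its noiseless version $(\mathcal P_0)$ minimizes $\|\mu\|_{TV}$ subject to $\Phi\mu=\Phi\mu_0$.

Our main example is $\mathcal X=\mathbb T^d=(\mathbb R/\mathbb Z)^d$, with $\mathcal F\mu(\omega)=\int e^{2\pi\mathrm i\langle\omega,x\rangle}d\mu(x)$. A probability distribution $\Lambda$ on $\{-f_c,\dots,f_c\}^d$ defines two operators.

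- *Full measurements:* $\Phi\mu=\mathcal F\mu\in L^2(\Lambda)$.
- *Compressive measurements:* $\Phi_m\mu=m^{-1/2}(\mathcal F\mu(\omega_1),\dots,\mathcal F\mu(\omega_m))$, with frequencies drawn independently from $\Lambda$.

Differences on the torus are represented in $[-\frac12,\frac12)^d$. A set is $\Delta$*-separated* if $\|x-x'\|_\infty\ge\Delta$ for any two of its points. We ask which supports the BLASSO can recover, and how small $\Delta$ can be.

### 1.2 Previous Works

Candès and Fernandez-Granda (2014) obtain exact recovery at separation $c_d/f_c$, without determining the growth of $c_d$. Tang et al. (2013) treat random frequencies in dimension one.

Our starting point is the work of Poon, Keriven and Peyré (2018), which covers general kernels and arbitrary signs. Their Remark 6 observes that summing the interactions between spikes leads either to a separation exponential in $d$ or to one that depends on $s$. On the torus they require $\Delta=5\sqrt d\,s^{1/4}/f_c$ and about $sd^6$ samples. Their later papers (2019, 2023) reduce the number of samples but keep a separation polynomial in $s$ and $d$. All these proofs show that the kernel matrix of the spikes is close to the identity.

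Smaller separations are known for other methods. Multivariate Ingham inequalities give injectivity on the support at separation $O(\log d)/f_c$ (Kunis et al., 2018). The known condition number bounds at that separation grow at least exponentially in $d$ (Kunis et al., 2022). The tensor method of Huang and Kakade (2015) needs only Euclidean separation, and loses factors logarithmic in $s$ and $d$.

### 1.3 Contributions

The first result (Theorem 4) characterizes recoverable supports up to a power of the kernel, with no assumption of smoothness or decay. For Fourier measurements, suppose that an oracle knowing the positions can estimate the amplitudes at the optimal rate with cutoff $f_c$. Then the BLASSO recovers positions and amplitudes at that rate with cutoff $O(f_c)$, in any dimension.

The second result (Theorem 6) gives stable recovery at separation $O(\log\min(d,\log s))/f_c$ from $sd$ random frequencies, up to logarithmic factors. The guarantee is uniform over supports and signs. At this separation the kernel matrix can be arbitrarily ill-conditioned for every $\Lambda$, so the earlier proofs cannot reach it.

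The third result (Theorem 7) shows that, with full measurements, the BLASSO returns exactly $s$ spikes at separation $O(\log\min(d,s))/f_c$. The noise may be a constant fraction of the smallest amplitude.

Theorem 8 shows that both separations are optimal. Approximate and exact support recovery, which Poon et al. (2018) derive from a single hypothesis, thus have thresholds that can differ exponentially.

## 2. Dual Certificates

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The symbol $\asymp$ denotes equality up to such constants, and $\|\cdot\|$ is the Euclidean or Hilbert norm.

### 2.1 Certified Supports

For $X=\{x_1,\dots,x_s\}$, let $D(x)=\min_j(1-K(x,x_j))$. Partition $\mathcal X$ into Borel cells $V_j\ni x_j$ such that the minimum is attained at $j$ on $V_j$.

**Definition 1** *The set $X$ is $M$-certified if for every $\sigma\in[-1,1]^s$ there is $\eta=\Phi^*p$ with $\|p\|\le M$ and*

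$$|\eta|\le1-D/4\ \text{ on }\mathcal X,\qquad|\eta-\sigma_j|\le2D\ \text{ on }V_j.\tag{1}$$

This property depends only on the kernel, since two feature maps with the same kernel differ by an isometry.

### 2.2 Robustness

We measure an error $\nu$ by

$$\mathcal E_X(\nu)=\sum_j|\nu(V_j)|+\int D\,d|\nu| .$$

The first term is the $\ell_1$ error on the amplitudes. The second measures how far mass has moved from the spikes.

**Proposition 2** *Let $X$ be $M$-certified and let $\mu_0=\mu_X+\tilde\mu$, with $\mu_X$ supported on $X$. Every solution $\hat\mu$ of $(\mathcal P_\lambda)$ satisfies*

$$\mathcal E_X(\hat\mu-\mu_0)\le6(\delta+2\lambda M)^2/\lambda+24\|\tilde\mu\|_{TV}.$$

*If $\tilde\mu=0$ and $D>0$ outside $X$, then $\mu_0$ is the unique solution of $(\mathcal P_0)$.*

When $M=O(\sqrt s)$ and $\lambda=\delta/\sqrt s$, the noise contributes $O(\sqrt s\,\delta)$. No support allows a better rate. Indeed, averaging over signs gives a measure $\nu=\sum_j\pm\delta_{x_j}$ with $\|\Phi\nu\|\le\sqrt s$, and $y=0$ is then compatible with both measures $\pm\delta\nu/\sqrt s$.

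## 3. Main Contributions

### 3.1 Recoverable supports

**Definition 3** *For a kernel $k$ and $T\subset X$, let $G_T=(k(x,x'))_{x,x'\in T}$. Set*

$$\gamma(X,k)=\min_{\emptyset\ne T\subset X}(\det G_T)^{1/(2|T|)}\in[0,1].$$

**Theorem 4** *There is an absolute constant $C_0$ such that the following holds for every kernel $k$ and every set $X$ of $s$ points, with $\gamma=\gamma(X,k)$.*

*(i) Suppose that for each $T\subset X$ and $\delta>0$, some estimator that knows $T$ and $\delta$ recovers the amplitudes of every measure on $T$, from measurements with kernel $k$, with $\ell_1$ error at most $A\sqrt{|T|}\,\delta$. Then $\gamma\ge1/A$.*

*(ii) If $\gamma>0$ and $r\ge C_0\gamma^{-5}$ is an even integer, then $X$ is $3\gamma^{-2}\sqrt{rs}$-certified for the kernel $k^r$.*

**Remark 5** *Passing from $k$ to $k^r$ multiplies a Fourier cutoff by $r$. A polynomial dependence of $r$ on $1/\gamma$ is unavoidable. For $k=\cos2\pi(x-x')$ and two opposite spikes at a small distance $t$, Bernstein's inequality for trigonometric polynomials forces $r\ge1/(\pi t)\asymp\gamma^{-2}$.*

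### 3.2 Main results on the torus

Fix the smallest even integer $r\ge2^5C_0$. Given an integer $\ell\ge2$, set $N=\lfloor f_c/(3r\ell)\rfloor$ and

$$F(t)=\Big(\frac{\sin\pi Nt}{N\sin\pi t}\Big)^2,\qquad g=\frac{F^\ell}{\|F^\ell\|_{L^2(\mathbb T)}},\qquad\kappa=g*g,\qquad K(h)=\prod_{i=1}^d\kappa(h^i)^{3r}.$$

Here $h^i$ is the $i$th coordinate of $h$, and $K(x,x')=K(x-x')$. The Fourier coefficients of $K$ form a probability distribution $\Lambda_\ell$ on $\{-f_c,\dots,f_c\}^d$. For this kernel, $D(x)\asymp\min(1,f_c^2\|x-x_j\|^2/\ell)$ on $V_j$ (Appendix C). We assume $s_{\max}\ge3$.

**Theorem 6 (Stable recovery)** *Let $\Lambda=\Lambda_\ell$, where*

$$\ell\ge2+\log\min(d,\log s_{\max})\qquad\text{and}\qquad C\ell/f_c\le\Delta\le1/2 .$$

*(i) Every $\Delta$-separated set $X$ of $s\le s_{\max}$ points is $C\sqrt s$-certified for $\Phi$.*

*(ii) Let $\rho\in(0,1)$ and*

$$m\ge C\,s_{\max}\,d\,\log^6(mdf_c/\rho).\tag{2}$$

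*With probability at least $1-\rho$, the following holds for the operator $\Phi_m$, simultaneously for all such $X$, all $\mu_0=\mu_X+\tilde\mu$ and all $\|\varepsilon\|\le\delta$. Every solution of $(\mathcal P_\lambda)$ with $\lambda=\delta/\sqrt s>0$ satisfies*

$$\mathcal E_X(\hat\mu-\mu_0)\le C\big(\sqrt s\,\delta+\|\tilde\mu\|_{TV}\big),$$

*where $\mathcal E_X$ is defined from $K$. If $\tilde\mu=0$, then $\mu_0$ is the unique solution of $(\mathcal P_0)$.*

**Theorem 7 (Exact support)** *Let $\Lambda=\Lambda_\ell$, where*

$$\ell\ge2+\log\min(d,s_{\max})\qquad\text{and}\qquad C\ell/f_c\le\Delta\le1/2 .$$

*Let $\mu_0=\sum_{j\le s}a_j\delta_{x_j}$ have $\Delta$-separated support, with $s\le s_{\max}$. Suppose that $\delta\le c\lambda$ and $0<\lambda\le c\min_j|a_j|$. Then $(\mathcal P_\lambda)$ with the operator $\Phi$ has a unique solution $\sum_{j\le s}\hat a_j\delta_{\hat x_j}$. It has the same signs as $\mu_0$, and*

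$$|\hat a_j-a_j|\le2\lambda,\qquad\|\hat x_j-x_j\|\le C\sqrt\ell\,\lambda/(f_c|a_j|).$$

**Theorem 8 (Lower bounds)** *Let $\Lambda$ be any distribution on $\{-f_c,\dots,f_c\}^d$. Let $0<\Delta\le1/4$ and $\epsilon=e^{-9f_c\Delta}$.*

*(i) For each $n\le d$ there is a $\Delta$-separated measure $\nu$ with $s=2^n$ spikes of amplitude $\pm1$ such that:*

- *at some noise level $\delta>0$, every estimator has $\ell_1$ amplitude error at least $e^{n\epsilon/2}\sqrt s\,\delta$ on one of $\pm\nu$, even if it knows the support;*
- *the probability that $\mu_0=\nu$ solves $(\mathcal P_0)$ with the operator $\Phi_m$ is at most $2me^{-n\epsilon}/s$.*

*(ii) For each $n\le d$ there are $\Delta$-separated measures $\mu_1$ and $\mu_2$, with $n+1$ and $n$ spikes and all amplitudes at least $1$, such that*

$$\|\Phi\mu_1-\Phi\mu_2\|\le(1+n\epsilon^2)^{-1/2}.$$

**Sharpness.** In (i), take $n=\min(d,\lfloor\log_2s_{\max}\rfloor)$ and $\Delta\le(\log n)/(18f_c)$. The noise rate then worsens by a factor of at least $e^{\sqrt n/2}$. Even without noise, the BLASSO needs at least of order $se^{\sqrt n}$ samples. For $n=d$, this exceeds $s$ times any polynomial in $d$ and $\log s$.

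In (ii), take $n=\min(d,s_{\max}-1)$ and $\Delta\le(\log n)/(36f_c)$. Noise of size $n^{-1/4}$ then hides the number of spikes from every method. The proof also exhibits a kernel matrix with an eigenvalue below $n^{-1/2}$. For large $n$, no kernel is therefore acceptable in the sense of Poon et al. (2018) at this separation.

### 3.3 Sketch of proof

*Step I: windows.* The classical certificate is a sum of kernels centered at the spikes. We multiply the $j$th term by a window $w_j\ge0$, where $w_j(x_j)=1$ and $\sum_jw_j$ is bounded. The total influence of the other spikes is then controlled by the largest single interaction, however many spikes there are.

The windows are squares of linear functionals of the feature vector. A minimax argument produces them from the determinant bound. Products and tensor powers are used in a similar way in interpolation theory (Shapiro and Shields, 1961) and for Sidon systems (Bourgain and Lewko, 2017).

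*Step II: windows on the torus.* Constructing windows amounts to identifying $j$ from a few copies of the feature vector of $x_j$, as in quantum state discrimination (Helstrom, 1976). Estimating each coordinate separately gives $d$ opportunities for error, which costs $\log d$ in separation.

We use three copies. The first selects a candidate spike that differs appreciably from $x_j$ in only $O(\log s)$ coordinates. The second tests each coordinate against the candidate. As in the receiver of Kennedy (1973), this test never rejects a correct value. The third copy estimates only the rejected coordinates. There remain $O(\log s)$ opportunities for error, which costs $\log\log s$.

*Step III: sampling.* The certificates bound the error in a norm whose unit ball is generated by spikes and their first two derivatives. An inequality in the spirit of Rudelson and Vershynin (2008) compares $\Phi$ and $\Phi_m$ on this ball.

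### 3.4 Examples

**Gaussian kernel.** For $k(x,x')=e^{-\|x-x'\|^2/2}$, passing to $k^r$ divides the width by $\sqrt r$. Theorem 4 thus describes the supports that are recoverable at the optimal rate, up to a constant dilation. This is the kernel that arises when sketching Gaussian mixtures with known covariance.

**A star.** With the same kernel, let $X=\{0,e_1,\dots,e_d\}$, where $(e_i)$ is the canonical basis. Then $\det G_T\ge(1-1/e)^{|T|}$ for all $T$. So $X$ is $C\sqrt s$-certified for $k^r$ with $r$ independent of $d$. Yet the kernel matrix of $k^r$ has an eigenvalue of size $O(1/d)$, and Proposition 5 of Poon et al. (2018) would require a separation of $\sqrt{\log d}$ widths.

## 4. Conclusion

Up to a power of the kernel, the BLASSO attains the optimal noise rate on every support where an oracle can. On the torus, the separation needed for this rate grows doubly logarithmically with the sparsity. The separation needed to count the spikes grows logarithmically.

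Our lower bounds do not cover noiseless recovery from all $(2f_c+1)^d$ frequencies. Whether an absolute constant times $1/f_c$ suffices there remains open. We have not proved a compressive version of Theorem 7, nor addressed the cost of solving the BLASSO.

## Appendix A. Proof of Proposition 2

The argument is standard (Burger and Osher, 2004). For any measure $\nu$, let $\Gamma(\nu)=\|\mu_X+\nu\|_{TV}-\|\mu_X\|_{TV}$. Take the certificate $\eta$ for the signs of $\mu_X$. Since $D$ vanishes on $X$,

$$\|\mu_X+\nu\|_{TV}\ge\langle\eta,\mu_X+\nu\rangle+\tfrac14\int D\,d|\nu| .$$

Hence $\int D\,d|\nu|\le4(M\|\Phi\nu\|+\Gamma(\nu))$. The certificate for the signs of the numbers $\nu(V_j)$ gives $\sum_j|\nu(V_j)|\le M\|\Phi\nu\|+2\int D\,d|\nu|$. Therefore

$$\mathcal E_X(\nu)\le12\big(2M\|\Phi\nu\|+\Gamma(\nu)\big).\tag{3}$$

Now let $\nu=\hat\mu-\mu_0$ and $t=\|\Phi\nu\|$. Comparing the objective at $\hat\mu$ and at $\mu_0$ gives

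$$\Gamma(\nu)\le\|\hat\mu\|_{TV}-\|\mu_0\|_{TV}+2\|\tilde\mu\|_{TV}\le(\delta t-t^2/2)/\lambda+2\|\tilde\mu\|_{TV}.$$

Inserting this in (3) and maximizing over $t$ proves the bound.

For $(\mathcal P_0)$ with $\tilde\mu=0$, we have $\Phi\nu=0$ and $\Gamma(\nu)\le0$. So $\mathcal E_X(\nu)=0$, which forces $\nu=0$. ∎

## Appendix B. Windows and proof of Theorem 4

**Definition 9** *Unit vectors $u_1,\dots,u_s$ in a real Hilbert space $H$ admit $\gamma$-windows if $1-\langle u_j,u_l\rangle^2\ge\gamma^4$ for $j\ne l$, and there are vectors $\zeta_j\in H$ with*

$$\sum_j\langle\zeta_j,z\rangle^2\le\|z\|^2\quad(z\in H),\qquad\langle\zeta_j,u_j\rangle\ge\gamma .\tag{4}$$

For a unit vector $z$, let $\theta_j(z)=\arccos|\langle u_j,z\rangle|$. Let $S_j$ be the set of unit vectors at which $\theta_j=\min_l\theta_l$.

Consider families $b=(\alpha_j,\beta_j)_{j\le s}$ with $\alpha_j\in\mathbb R$ and $\beta_j\perp u_j$, normed by $|b|=\max_j\max(|\alpha_j|,\|\beta_j\|)$. Put

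$$P_j^b(z)=\langle u_j,z\rangle^{r-3}\langle\alpha_ju_j+\sqrt r\,\beta_j,z\rangle .$$

**Lemma 10** *Suppose the $u_j$ admit $\gamma$-windows, and $r\ge C_0\gamma^{-5}$ is even. For every $b$ with $|b|\le1$ there is $p\in H^{\otimes r}$ with $\|p\|\le3\gamma^{-2}\sqrt{rs}$ and*

$$|\langle p,z^{\otimes r}\rangle-P_j^b(z)|\le\tfrac14\big(1-\langle u_j,z\rangle^{r-2}\big)\qquad(z\in S_j).\tag{5}$$

**Proof** Define the windows $w_j(z)=\langle\zeta_j,z\rangle^2/\langle\zeta_j,u_j\rangle^2$, and let $\eta_b=\sum_jw_jP_j^b$. All these functions are even.

*Derivative bounds.* Fix orthonormal vectors $z,v$. For a function $f$ on the sphere, write

$$[f]=\max_{0\le i\le2}r^{-i/2}\Big|\frac{d^i}{dt^i}f(z\cos t+v\sin t)\Big|_{t=0}.$$

Leibniz's rule gives $[f_1f_2]\le4[f_1][f_2]$. Applying (4) to $z$ and $v$, and using $w_j(\pm u_j)=1$, we get

$$\sum_j[w_j]\le C\gamma^{-2},\qquad[w_j-1]\le C\gamma^{-2}(\theta_j+r^{-1/2}).$$

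We also have $|\langle u_j,v\rangle|\le\theta_j$ and $|\langle\beta_j,z\rangle|\le|b|\theta_j$. Since $\cos\theta_j\le e^{-\theta_j^2/2}$,

$$[P_j^b]\le C|b|(1+r\theta_j^2)^{3/2}\cos^{r-5}\theta_j\le C|b|e^{-r\theta_j^2/4}.$$

The lines spanned by the $u_j$ make angles of at least $\gamma^2$. Thus on $S_j$ we have $\theta_l\ge\gamma^2/2$ for all $l\ne j$. Write

$$\eta_b-P_j^b=(w_j-1)P_j^b+\sum_{l\ne j}w_lP_l^b .$$

For every $z\in S_j$ and every $v$, it follows that

$$[\eta_b-P_j^b]\le\tau|b|,\qquad\tau=C\gamma^{-2}\big(r^{-1/2}+e^{-r\gamma^4/16}\big).\tag{6}$$

Taking $C_0$ large makes $\tau$ as small as we wish, uniformly in $\gamma\in(0,1]$.

*Interpolation.* Let $Jb=(\eta_b(u_j),r^{-1/2}\nabla\eta_b(u_j))_j$, with gradients taken along the sphere. At $u_j$, the function $P_j^b$ has value $\alpha_j$ and gradient $\sqrt r\beta_j$. So (6) gives $|Jb-b|\le\tau|b|$.

Hence $J$ is invertible. For $|b|\le1$, the family $b'=J^{-1}b$ satisfies $|b'-b|\le2\tau$. The remainder $R=\eta_{b'}-P_j^b$ vanishes with its gradient at $\pm u_j$, and $[R]\le C\tau$ on $S_j$.

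By the triangle inequality, the shortest arc from $z\in S_j$ to $\{\pm u_j\}$ stays in $S_j$. Taylor's formula along this arc, together with $|R|\le C\tau$, yields

$$|R(z)|\le C\tau\min(1,r\theta_j^2)\le C\tau\,(1-\cos^{r-2}\theta_j).$$

This is (5) for small $\tau$.

*Norm.* We have $\eta_{b'}(z)=\langle p,z^{\otimes r}\rangle$ with $p=\sum_j\zeta_j\otimes p_j$, where

$$p_j=\langle\zeta_j,u_j\rangle^{-2}\,\zeta_j\otimes u_j^{\otimes(r-3)}\otimes(\alpha_j'u_j+\sqrt r\beta_j').$$

By (4), the map $a\mapsto\sum_ja_j\zeta_j$ is a contraction. So $\|p\|^2\le\sum_j\|p_j\|^2\le4\gamma^{-4}(1+r)s$. ∎

Now write $k(x,x')=\langle\psi(x),\psi(x')\rangle$ in a real Hilbert space, and let $u_j=\psi(x_j)$.

**Corollary 11** *Under the hypotheses of Lemma 10, $X$ is $3\gamma^{-2}\sqrt{rs}$-certified for $k^r$.*

**Proof** The map $\psi^{\otimes r}$ has kernel $k^r$, and $\psi(V_j)\subset S_j$. Apply Lemma 10 with $b=(\sigma_j,0)_j$. On $V_j$, with $q=k(\cdot,x_j)^{r-2}$, we get $|\eta-\sigma_jq|\le(1-q)/4$. Since $1-q\le D\le2(1-q)$, this implies (1). ∎

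**Proof of Theorem 4(i).** Let $a\in\mathbb R^T$. The observation $y=0$ is compatible with both $a$ and $-a$ whenever $\delta^2>a^\top G_Ta$. Thus

$$\|a\|_1^2\le A^2|T|\,a^\top G_Ta .$$

In particular $G_T$ is invertible. Taking $a=G_T^{-1}\sigma$ for a sign vector $\sigma$ gives $\sigma^\top G_T^{-1}\sigma\le A^2|T|$. Averaging over $\sigma$ gives $\operatorname{tr}G_T^{-1}\le A^2|T|$. By the arithmetic–geometric mean inequality, $(\det G_T)^{-1/|T|}\le A^2$. ∎

**Proof of Theorem 4(ii).** By Corollary 11, it suffices to show that the $u_j$ admit $\gamma$-windows. The condition on pairs is the bound on the $2\times2$ minors.

The families $(\zeta_j)$ in the span of the $u_j$ that satisfy the first inequality of (4) form a compact convex set. By the minimax theorem, it suffices to find, for each probability vector $\pi$, such a family with $\sum_j\pi_j\langle\zeta_j,u_j\rangle\ge\gamma$.

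Order the points so that $\pi_1\ge\dots\ge\pi_s$, and obtain $(\zeta_j)$ from $(u_j)$ by Gram–Schmidt orthonormalization. For every $t\le s$,

$$\frac1t\sum_{j\le t}\langle\zeta_j,u_j\rangle\ge\Big(\prod_{j\le t}\langle\zeta_j,u_j\rangle\Big)^{1/t}=(\det G_{\{x_1,\dots,x_t\}})^{1/(2t)}\ge\gamma .$$

Multiply by $t(\pi_t-\pi_{t+1})$, with $\pi_{s+1}=0$, and sum over $t$. ∎

## Appendix C. The kernel on the torus

From now on $r$ is the absolute constant of Section 3.2. Set

$$W=N\sqrt\ell,\qquad k_0(h)=\prod_i\kappa(h^i),\qquad k=k_0^3,$$

so that $K=k^r$. The hypothesis $C\ell/f_c\le\Delta\le1/2$ lets us assume that $N\Delta$ and $N$ exceed any required constant. It also gives $W\asymp f_c/\sqrt\ell$.

**Lemma 12**

*(a) $\int_{|t|\ge T}g^2\le C(2NT)^{-2\ell}$ for $T>0$, and $0\le\kappa(t)\le C(N|t|)^{-\ell}$.*

*(b) There is a constant $C_1$ such that the frequency distributions of $k_0$, $k$ and $K$ satisfy $\mathbb E\exp(\langle\omega,v\rangle^2/(C_1W)^2)\le2$ for all unit vectors $v$.*

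*(c) Each of $1-k_0(h)$, $1-k(h)$ and $1-K(h)$ is $\asymp\min(1,W^2\|h\|^2)$.*

**Proof** On $[-\frac12,\frac12]$, the Fejér kernel obeys the elementary bounds

$$1-CN^2t^2\le F(t)\le(1+cN^2t^2)^{-1},\qquad F(t)\le(2Nt)^{-2}.$$

With Bernoulli's inequality, these give $\int F^\ell\asymp\int F^{2\ell}\asymp1/W$ and $\int t^2g^2\le C/W^2$.

(a) We have $\int_{|t|\ge T}g^2\le CW\sup_{|t|\ge T}F^\ell\int F^\ell$, which is the first bound. The second follows from it, because Cauchy–Schwarz gives

$$\kappa(t)\le2\Big(\int_{|u|\ge|t|/2}g^2\Big)^{1/2}.\tag{7}$$

(b) The Fourier coefficients $P(\omega)$ of $F^\ell$ are the distribution of a sum of $\ell$ independent symmetric variables bounded by $N$. This sum is subgaussian with parameter $W$. The coefficients of $\kappa$ are

$$P(\omega)^2\Big/\int F^{2\ell}\ \le\ P(\omega)\int F^\ell\Big/\int F^{2\ell}\ \le\ CP(\omega).$$

So they define a symmetric distribution that is subgaussian with parameter $CW$. The claim follows by independence.

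(c) The upper bounds follow from (b). By (7) and the second moment of $g^2$, we have $\kappa(t)\le1/2$ for $|t|\ge C/W$. For smaller $t\ne0$, pick an integer $n$ with $n|t|\in[C/W,2C/W]$. The triangle inequality for translates of $g$ gives

$$\tfrac12\le1-\kappa(nt)\le n^2(1-\kappa(t)).$$

Thus $1-\kappa(t)\ge c\min(1,W^2t^2)$, and

$$0\le K\le k\le k_0\le\exp\Big(-c\sum_i\min\big(1,W^2(h^i)^2\big)\Big).\qquad∎$$

By (b), each derivative of order $i\le3$ of these kernels has operator norm at most $CW^i$. By symmetry and (c), their Hessians at $0$ are multiples of the identity of size $\asymp W^2$.

## Appendix D. Proof of Theorem 6

### D.1 Construction of the windows

Let $g_t=g(\cdot-t)$ and $\psi_0(x)=\bigotimes_ig_{x^i}\in L^2(\mathbb T^d)$. Then $\psi=\psi_0^{\otimes3}$ has kernel $k$. Part (i) follows from Corollary 11 and the next lemma.

**Lemma 13** *The vectors $u_j=\psi(x_j)$ admit $\frac12$-windows.*

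**Proof** Put $\epsilon=10^{-3}e^{-\ell}$. By Lemma 12(a), for $N\Delta$ large,

$$\int_{|t|\ge\Delta/2}g^2\le\epsilon,\qquad\kappa(t)^2\le\epsilon\quad(|t|\ge\Delta/2).$$

In particular, the condition on pairs holds. We will construct mutually orthogonal projections $Q_j$ with $\langle Q_ju_j,u_j\rangle\ge1/2$. Then $\zeta_j=Q_ju_j$ satisfies (4). Below, indicator functions act by multiplication.

*First factor.* Partition $\mathbb T^d$ into Borel sets $A_l$ such that $\psi_0(x_l)$ is the largest of the nonnegative functions $\psi_0(x_1),\dots,\psi_0(x_s)$ on $A_l$. The numbers $\pi_{jl}=\int_{A_l}\psi_0(x_j)^2$ sum to one over $l$, and

$$\pi_{jl}\le\int\psi_0(x_j)\psi_0(x_l)=k_0(x_j-x_l).$$

Call $l$ *close to* $j$ if $k_0(x_j-x_l)\ge1/(10s)$. The close indices have total weight $\sum\pi_{jl}\ge0.9$.

*Second and third factors.* Group these factors by coordinate, as $\bigotimes_i(L^2(\mathbb T)\otimes L^2(\mathbb T))$. Let $I_j^i$ be the open arc of radius $\Delta/2$ around $x_j^i$, and let $\Pi_l^i$ be the projection onto $g_{x_l^i}$. Let $\chi_{jl}^i$ equal $1$ if $x_l^i\in I_j^i$, and $0$ otherwise. Define

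$$Q_{jl}^i=\chi_{jl}^i\,\Pi_l^i\otimes\mathrm{Id}+(\mathrm{Id}-\Pi_l^i)\otimes\mathbf 1_{I_j^i},\qquad Q_j=\sum_l\mathbf 1_{A_l}\otimes\bigotimes_iQ_{jl}^i .$$

These are orthogonal projections. For $j\ne j'$, separation gives a coordinate $i$ with $I_j^i\cap I_{j'}^i=\emptyset$. Then $Q_{jl}^iQ_{j'l}^i=0$ for every $l$, and so $Q_jQ_{j'}=0$.

*Error.* Write $\kappa_i=\kappa(x_j^i-x_l^i)$. We have $\langle Q_ju_j,u_j\rangle=\sum_l\pi_{jl}\prod_i(1-\epsilon_{jl}^i)$, where

$$\epsilon_{jl}^i=(1-\chi_{jl}^i)\kappa_i^2+(1-\kappa_i^2)\int_{|t|\ge\Delta/2}g^2\ \le\ 3\epsilon(1-\kappa_i^2).$$

The inequality uses that $\kappa_i^2\le\epsilon\le2\epsilon(1-\kappa_i^2)$ when $\chi_{jl}^i=0$.

If $l$ is close to $j$, then

$$\sum_i(1-\kappa_i^2)\le-2\log k_0(x_j-x_l)\le2\log(10s)\le8\log s_{\max}.$$

The same sum is at most $d$. Hence $\sum_i\epsilon_{jl}^i\le24\epsilon e^\ell\le0.1$, and $\langle Q_ju_j,u_j\rangle\ge0.81$. ∎

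### D.2 Decomposition of the error

Let $\xi_v(\omega)=\langle\omega,v\rangle/(C_1W)$. An *atom* is a function on the cube of frequencies of the form

$$a(\omega)=e^{2\pi\mathrm i\langle\omega,x\rangle}\,(\mathrm i\,\xi_v(\omega))^q,\qquad x\in\mathbb T^d,\quad\|v\|=1,\quad q\in\{0,1,2\}.$$

Let $\mathcal A$ be the convex hull of the atoms and their negatives. It is compact and does not depend on $X$.

**Lemma 14** *For every $X$ as in Theorem 6 and every real measure $\nu$,*

$$\mathcal F\nu\in C\big(\mathcal E_X(\nu)+\sqrt s\,\|\Phi\nu\|\big)\,\mathcal A .$$

**Proof** For $x\in V_j$, let $h(x)=x-x_j$ if $W\|x-x_j\|\le1$, and $h(x)=0$ otherwise. Then

$$e^{2\pi\mathrm i\langle\omega,x\rangle}-e^{2\pi\mathrm i\langle\omega,x_j\rangle}\big(1+2\pi\mathrm i\langle\omega,h(x)\rangle\big)\in CD(x)\,\mathcal A .$$

In the first case this is Taylor's formula with Lemma 12(c). In the second case it holds because $D(x)\ge c$. Integrating, with $m_j=\int_{V_j}h\,d\nu$, we get

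$$\mathcal F\nu\in C\Big(\mathcal E_X(\nu)+W\sum_j\|m_j\|\Big)\mathcal A .$$

It remains to bound the last sum. Write $\nabla^2k(0)=-\varsigma^2\mathrm{Id}$, so that $\varsigma\asymp W$. Write $m_j=\|m_j\|v_j$ with $v_j$ a unit vector.

Apply Lemma 10 with $\alpha_j=0$ and $\beta_j=\partial_{v_j}\psi(x_j)/\varsigma$, which is a unit vector orthogonal to $u_j$. This gives $\eta=\Phi^*p$ with $\|p\|\le C\sqrt s$.

By Lemma 12(b), the second derivatives of $\psi$ are $O(W^2)$, so

$$\langle\beta_j,\psi(x)\rangle=\varsigma\langle v_j,x-x_j\rangle+O(W^2\|x-x_j\|^2).$$

Also $0\le1-k(x-x_j)^{r-3}\le D(x)$ on $V_j$. So (5) gives $|\eta-\sqrt r\,\varsigma\langle v_j,h\rangle|\le CD$ where $W\|x-x_j\|\le1$. The same bound holds on the rest of $V_j$, where $|\eta|\le C$ and $D\ge c$. Integrating against $\nu$,

$$\sqrt r\,\varsigma\sum_j\|m_j\|\le C\sqrt s\,\|\Phi\nu\|+C\int D\,d|\nu|.\qquad∎$$

### D.3 Sampling

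Let $\mathbb E_m$ denote the empirical mean. We use Theorem 1 of Srebro et al. (2010) for the square loss, in the following form.

*Suppose that a class of real functions bounded by $1$ has Rademacher complexity at most $R$ on every sample of size $m$. Then, with probability at least $1-\rho$, every $f$ in the class satisfies*

$$\mathbb Ef^2\le2\,\mathbb E_mf^2+C\big(R^2\log^3m+\log(1/\rho)/m\big).\tag{8}$$

For the symmetric convex hull of $n$ functions bounded by $1$, one may take $R^2=2\log(2n)/m$.

**Lemma 15** *Let $L=\log(mdf_c/\rho)$ and assume (2). With probability at least $1-\rho$, every $f\in\mathcal A$ satisfies*

$$\mathbb E|f|^2\le C\,\mathbb E_m|f|^2+CdL^6/m .$$

**Proof** Since $\|\omega\|\le f_c\sqrt d$, there is a family of $e^{CdL}$ atoms that approximates every atom uniformly within $1/m$.

Let $T=2L$. For an atom $a$ in this family, let $\bar a$ be its radial truncation to modulus $T$, and set $Z=|a-\bar a|$. Then $Z\le(\xi_v^2-T)_+$, so Lemma 12(b) gives $\mathbb Ee^Z\le1+2m^{-2}$. Consequently

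$$\mathbb EZ^2\le4/m^2,\qquad\mathbb P(m\,\mathbb E_mZ\ge u)\le e^{2-u}.$$

With probability at least $1-\rho/3$, we thus have $\mathbb E_mZ\le CdL/m$ for the whole family.

On this event, each $f\in\mathcal A$ splits as $f=f_1+f_2$. Here $f_1$ lies in the symmetric convex hull of the $\bar a$, and

$$\mathbb E|f_2|^2\le9/m^2,\qquad\mathbb E_m|f_2|\le CdL/m .$$

At every frequency, either $|f_1|\le2|f|$ or $|f_1|\le2|f_2|$. As $|f_1|\le T$, it follows that

$$\mathbb E_m|f_1|^2\le4\,\mathbb E_m|f|^2+2T\,\mathbb E_m|f_2|\le4\,\mathbb E_m|f|^2+CdL^2/m .$$

Apply (8) to the real and imaginary parts of $f_1/T$, each with failure probability $\rho/3$. This gives $\mathbb E|f_1|^2\le2\,\mathbb E_m|f_1|^2+CdL^6/m$, and the lemma follows. ∎

**End of the proof of Theorem 6.** On the event of Lemma 15, Lemma 14 gives, for all $X$ and $\nu$,

$$\|\Phi\nu\|\le C\|\Phi_m\nu\|+C\sqrt{dL^6/m}\,\big(\mathcal E_X(\nu)+\sqrt s\,\|\Phi\nu\|\big).$$

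By (2), we can absorb the last term and get

$$\sqrt s\,\|\Phi\nu\|\le C\sqrt s\,\|\Phi_m\nu\|+\theta\,\mathcal E_X(\nu),$$

where $\theta$ is as small as we wish if the constant in (2) is large. Inserting this in (3), with $M=C\sqrt s$, yields

$$\mathcal E_X(\nu)\le24\big(C\sqrt s\,\|\Phi_m\nu\|+\Gamma(\nu)\big).$$

The part of Appendix A that follows (3) now applies with $\Phi_m$ in place of $\Phi$. ∎

## Appendix E. Proof of Theorem 7

Following the primal–dual approach of Duval and Peyré (2015), we construct an $s$-sparse solution together with its certificate. Let $\tau>0$ be a small absolute constant, and take $c=\tau^2$ in the theorem. The constants in $O(\cdot)$ below do not depend on $\tau$.

**Summability.** Let $U_j$ be the Voronoi cell of $x_j$ for $\|\cdot\|_\infty$. Suppose that $\|x_l'-x_l\|_\infty\le\Delta/8$ for all $l$. We claim that, for $N\Delta$ large,

$$\sum_{l\ne j}k_0(x-x_l')\le\tau^2\qquad(x\in U_j).\tag{9}$$

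Partition $\mathbb T$ into the central arc $|t|<\Delta/4$ and the arcs $\pm[n\Delta/4,(n+1)\Delta/4)$ for $n\ge1$. By Lemma 12(a), the suprema of $\kappa$ on the noncentral arcs sum to at most $\epsilon'=C(N\Delta/4)^{-\ell}$.

Each product of arcs contains at most one of the points $x-x_l'$. The central box contains none with $l\ne j$. So the sum in (9) is at most

$$\min\big(s\epsilon',\,(1+\epsilon')^d-1\big).$$

Since $\min(s,d)\le e^\ell$, the claim follows.

From now on, rescale Euclidean lengths by a factor $\asymp W$ so that $\nabla^2K(0)=-\mathrm{Id}$. For $N\Delta$ large, a displacement of length at most $1$ in these units changes each original coordinate by at most $\Delta/8$. Since $K=k_0^{3r}$, we also have $\|\nabla^iK\|\le Ck_0$ for $i\le3$.

**Fixed point.** Let $\sigma_j=\operatorname{sign}a_j$. Consider the compact convex set of families $(\alpha_j,\beta_j)\in\mathbb R\times\mathbb R^d$ with $|\alpha_j-\sigma_j|\le\tau$ and $\|\beta_j\|\le\tau$. For such a family, put

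$$\hat a_j=a_j-\lambda\alpha_j,\qquad h_j=\lambda\beta_j/\hat a_j,\qquad\hat x_j=x_j+h_j,\qquad\hat\mu=\sum_j\hat a_j\delta_{\hat x_j}.$$

Then $\operatorname{sign}\hat a_j=\sigma_j$ and $\|h_j\|\le\tau^2$. The function $\eta=\Phi^*(y-\Phi\hat\mu)/\lambda$ equals

$$\eta(x)=\frac{\Phi^*\varepsilon(x)}\lambda+\sum_l\Big(\alpha_lK(x-x_l)+\int_0^1\langle\beta_l,\nabla K(x-x_l-th_l)\rangle\,dt\Big).\tag{10}$$

The noise term and its first two derivatives are $O(\tau^2)$, by Cauchy–Schwarz and Lemma 12(b). By (9), the same holds on $U_j$ for the sum over $l\ne j$. Evaluating the remaining term at $\hat x_j$ gives

$$\eta(\hat x_j)=\alpha_j+O(\tau^2),\qquad\nabla\eta(\hat x_j)=-\beta_j+O(\tau^2).$$

For small $\tau$, the continuous map

$$(\alpha_j,\beta_j)_j\mapsto\big(\alpha_j+\sigma_j-\eta(\hat x_j),\ \beta_j+\nabla\eta(\hat x_j)\big)_j$$

therefore sends our set into itself. Brouwer's theorem gives a fixed point. At it, $\eta(\hat x_j)=\sigma_j$ and $\nabla\eta(\hat x_j)=0$ for all $j$.

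**Optimality.** By (10), the function $R=\eta-\sigma_jK(\cdot-\hat x_j)$ and its first two derivatives are $O(\tau)$ on $U_j$. It vanishes with its gradient at $\hat x_j$, and $U_j$ contains the unit ball around $\hat x_j$. By Lemma 12(c),

$$|R(x)|\le C\tau\min(1,\|x-\hat x_j\|^2)\le\tfrac12\big(1-K(x-\hat x_j)\big)\qquad(x\in U_j).$$

So $|\eta|<1$ except at the points $\hat x_j$. Thus $\eta$ is a subgradient of $\|\cdot\|_{TV}$ at $\hat\mu$, and $\hat\mu$ solves $(\mathcal P_\lambda)$.

All solutions have the same residual, hence the same $\eta$, and so are supported on $\{\hat x_j\}$. By (9), the kernel matrix of these points is strictly diagonally dominant, which gives uniqueness. The error bounds follow from the formulas for $\hat a_j$ and $h_j$. ∎

## Appendix F. Proof of Theorem 8

We need the following classical inequality of Remez type.

**Lemma 16** *For every real trigonometric polynomial $q$ of degree at most $f_c$, there is $t\in\mathbb T$ with $|t|\ge\Delta$ and $|q(t)|\ge\epsilon|q(0)|$.*

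**Proof** The even part of $q$ is an even polynomial of degree at most $2f_c$ in $u=\cos\pi t$. On $|u|\le\cos\pi\Delta$, it is bounded by $B=\max_{|t|\ge\Delta}|q(t)|$. The extremal growth of Chebyshev polynomials gives

$$|q(0)|\le B(\sec\pi\Delta+\tan\pi\Delta)^{2f_c}\le Be^{2\sqrt2\pi f_c\Delta}\le B/\epsilon .$$

Here we used $\log(\sec u+\tan u)=\int_0^u\sec\le\sqrt2\,u$ for $u\le\pi/4$. ∎

**Proof of (i).** Start from $\nu_0=\delta_0$. Given $\nu_{i-1}$, let

$$q(t)=\mathbb E_\Lambda\big[|\mathcal F\nu_{i-1}(\omega)|^2\cos2\pi\omega^it\big],$$

and choose $t_i$ by Lemma 16. The measures $\nu_i=\nu_{i-1}*(\delta_0\pm\delta_{t_ie_i})$ satisfy $\|\Phi\nu_i\|^2=2(q(0)\pm q(t_i))$. For one of the two signs, this is at most $2(1-\epsilon)\|\Phi\nu_{i-1}\|^2$, and we choose that sign.

The measure $\nu=\nu_n$ is $\Delta$-separated, has $s=2^n$ spikes of amplitude $\pm1$, and satisfies

$$\|\Phi\nu\|^2\le se^{-n\epsilon}.$$

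At noise level $\delta=\sqrt s\,e^{-n\epsilon/2}$, the observation $y=0$ is compatible with both $\nu$ and $-\nu$. Any estimate has $\ell_1$ error at least $s=e^{n\epsilon/2}\sqrt s\,\delta$ on one of them.

For the second claim, let $S$ be the set $\{\pm\omega_1,\dots,\pm\omega_m\}$. The real density

$$f(x)=\sum_{\omega\in S}\mathcal F\nu(\omega)e^{-2\pi\mathrm i\langle\omega,x\rangle}$$

has the same measurements as $\nu$, and $\|f\|_{L^1}\le\|f\|_{L^2}\le\sqrt{2m}\,\|\Phi_m\nu\|$. If $\nu$ solves $(\mathcal P_0)$, we must therefore have $s^2\le2m\|\Phi_m\nu\|^2$. Since $\mathbb E\|\Phi_m\nu\|^2=\|\Phi\nu\|^2$, Markov's inequality bounds the probability of this event by $2me^{-n\epsilon}/s$. ∎

**Proof of (ii).** View $L^2(\Lambda)$ as a real Hilbert space. We choose $t_1,\dots,t_n$ successively. Let $z_i$ be the component of $\varphi(0)$ orthogonal to $\varphi(t_1e_1),\dots,\varphi(t_ie_i)$, with $z_0=\varphi(0)$.

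Choose $t_i$ by applying Lemma 16 to $q(t)=\langle z_{i-1},\varphi(te_i)\rangle$. Since $q(0)=\|z_{i-1}\|^2$,

$$\|z_i\|^2\le\|z_{i-1}\|^2-q(t_i)^2\le\|z_{i-1}\|^2\big(1-\epsilon^2\|z_{i-1}\|^2\big)\le\frac{\|z_{i-1}\|^2}{1+\epsilon^2\|z_{i-1}\|^2}.$$

By induction, $\|z_n\|^2\le(1+n\epsilon^2)^{-1}$.

Write $z_n=\varphi(0)-\sum_ic_i\varphi(t_ie_i)$ with real $c_i$, and let $b=1+\max_i|c_i|$. The measures

$$\mu_1=\delta_0+b\sum_i\delta_{t_ie_i},\qquad\mu_2=\sum_i(b+c_i)\,\delta_{t_ie_i}$$

are $\Delta$-separated, have all amplitudes at least $1$, and satisfy $\Phi\mu_1-\Phi\mu_2=z_n$. ∎
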